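# Undetectable changes in the Cox–Ingersoll–Ross model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how unstable the drift $a-bX$ of a continuously observed Cox–Ingersoll–Ross process can be without any test noticing. The parameter $a$ may vary arbitrarily in time with oscillation at most $\Delta$. Instability is measured by the variance of the parameter averages over unit time intervals. If $b$ is constant but unknown, the minimax detection rate on $[0,T]$ is $T^{-1/(2m+2)}$, where $m=\lfloor\Delta/\sigma^2\rfloor$ and $\sigma$ is the volatility. (For $m=0$, the lower bound assumes that some admissible $a$ exceeds $\sigma^2/2$.) If $b$ may vary as well, however little, a uniformly consistent test exists if and only if $\Delta<\sigma^2$. From this threshold on, a suitable mixture of strongly unstable models has exactly the law of a model without change.

## 1 Introduction

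We study the Cox–Ingersoll–Ross (CIR) model with time-dependent drift parameters,
$$
dX_t=(a(t)-b(t)X_t)\,dt+\sigma\sqrt{X_t}\,dW_t,\qquad X_0=x_0>0, \tag{1.1}
$$
where $W$ is a standard Wiener process. The path is observed on $[0,T]$, with $T$ an integer, so $\sigma$ is known. The *parameter path* $\theta=(a,b)$ is a deterministic measurable function with values in a fixed rectangle
$$
\Theta_0=[a_-,a_+]\times[b_-,b_+],\qquad 0<a_-<a_+,\quad 0<b_-<b_+ .
$$
Constant paths are identified with points of $\Theta_0$. They give the model of Cox et al. (1985).

Pap and Szabó (2016) constructed a CUSUM test for the constancy of $\theta$ and analysed it under a single change in one of the two parameters. For a single change in more general ergodic diffusions, see Tonaki et al. (2021). Pap and Szabó stress that a change detection method has to be judged under the alternative. This leads to our question: if the number of changes is not restricted, which changes can be detected at all?

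Fix $0<\Delta\le a_+-a_-$. Let $\mathcal B_T$ be the set of parameter paths with $\sup a-\inf a\le\Delta$, and let $\mathcal A_T\subset\mathcal B_T$ consist of those for which $b$ is constant. Very fast oscillations average out, so we measure instability through averages:
$$
\bar f_i=\int_{i-1}^i f(s)\,ds,\qquad V_T(f)=\frac1T\sum_{i=1}^T\Big(\bar f_i-\frac1T\sum_{j=1}^T\bar f_j\Big)^2,\qquad V_T(\theta)=V_T(a)+V_T(b).
$$
A single change of size $\delta$ at time $\rho T$ gives $V_T\to\rho(1-\rho)\delta^2$. For $\mathcal C=\mathcal A_T$ or $\mathcal B_T$ we test
$$
\mathrm H_0:\ \theta\in\Theta_0\qquad\text{against}\qquad \mathrm H_{\mathrm A}:\ \theta\in\mathcal C,\ V_T(\theta)\ge r .
$$
Let $\mathcal R_T(\mathcal C,r)$ be the infimum, over all tests, of the sum of the worst-case error probabilities of the two kinds. With
$$
m=\lfloor\Delta/\sigma^2\rfloor,
$$
our results are the following.

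* **Changes in $a$** (Theorems 5.1 and 6.1). The risk $\mathcal R_T(\mathcal A_T,r_T)$ tends to $0$ if $r_TT^{1/(2m+2)}\to\infty$, and to $1$ if $r_TT^{1/(2m+2)}\to0$. For $m=0$ the second statement assumes $2a_+>\sigma^2$.
* **Changes in both parameters** (Theorems 7.1 and 7.2). If $\Delta<\sigma^2$, then $\mathcal R_T(\mathcal B_T,r)\to0$ for every $r>0$. If $\Delta\ge\sigma^2$, then $\mathcal R_T(\mathcal B_T,r)\to1$ for some $r>0$.

For instance, with $b$ constant the rate is $T^{-1/2}$ for $\Delta=0.99\sigma^2$, and $T^{-1/4}$ for every $\Delta\in[\sigma^2,2\sigma^2)$. Apart from the proviso for $m=0$, no Feller condition is needed.

It has long been known that breaks can be mistaken for persistence (Perron, 1989; Berkes et al., 2006). Our results give the exact extent of this confusion in the CIR model. The testing framework is that of Ingster and Suslina (2003), which has been applied to the constancy of volatility by Bibinger et al. (2017) and Brutsche and Riepl (2026). The exponents in those two papers depend on smoothness, whereas ours is a step function of the amplitude. We know of no earlier result of this kind, or of the threshold $\Delta=\sigma^2$.

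Two known ideas are essential for us. The first is the skeletal decomposition of continuous-state branching processes (Evans and O'Connell, 1994; Duquesne and Winkel, 2007; Kurtz and Rodrigues, 2011; Fekete et al., 2019, Theorem 2.1). In our terms, it writes the null law as a mixture of laws with changes in $a$ of unbounded oscillation. Our work is to determine what survives a bound on the oscillation. The second is the estimation of mixing moments by Hermite polynomials, familiar from Gaussian mixtures (Lindsay, 1989; Wu and Yang, 2020). There an assumed number of components governs the rate. Here no discreteness is assumed, and the integer $m$ comes from the process itself.

Section 2 collects the branching properties of the model. Sections 3 and 4 construct the estimators and the tests. Sections 5 and 6 prove the upper and lower bounds for changes in $a$, and Section 7 treats simultaneous changes. The longer lemmata are proved in Section 8.

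### 1.1 Notations

Dividing $X$ and $a$ by $\sigma^2$, we assume from now on that $\sigma=1$. Thus $m\le\Delta<m+1$. We put $\ell=2m+3$ and take $T\ge\ell$.

The law of (1.1) is $P_\theta=P_{a,b}$, with expectation $E_\theta$. We write $E_{s,x}$ for the expectation when the process starts from $x$ at time $s$. For $\tilde\theta=(\tilde a,\tilde b)\in\Theta_0$, $E^{\rm st}_{\tilde\theta}$ refers to the stationary process. Its marginal is the gamma law with shape $2\tilde a$ and rate $2\tilde b$, and its covariance function is $\tilde a(2\tilde b^2)^{-1}e^{-\tilde b|t|}$.

Positive constants $c,C$ may depend on $\Theta_0,\Delta,x_0$, but not on $T$, the parameter path, or the small parameter $\varepsilon$ of Sections 5, 6 and 8.

We will use two elementary facts. First, for every prior $\Pi$ on $\mathcal C$ and every $\tilde\theta\in\Theta_0$,
$$
\mathcal R_T(\mathcal C,r)\ge1-\Big\|\int P_\theta\,\Pi(d\theta)-P_{\tilde\theta}\Big\|_{\rm TV}-\Pi(V_T<r). \tag{1.2}
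$$
Second, if there are $k$ disjoint pairs $\{i,j\}$ with $|\bar a_i-\bar a_j|=1$, then
$$
V_T(a)\ge k/(2T). \tag{1.3}
$$

## 2 Preliminaries

The facts in this section are known in various forms. We verify the versions that we need.

**2.1 Proposition.** *Let $a,b\ge0$ be bounded and measurable. Let $\mathsf f$ be a measure on $(0,T]$ consisting of a bounded density and at most one atom. Let $u$ be the bounded nonnegative solution of*
$$
u(s)=\mathsf f((s,T])-\int_s^T\big(bu+\tfrac12u^2\big)\,dv. \tag{2.1}
$$
*Then (1.1) has a pathwise unique nonnegative strong solution, and*
$$
E_{s,x}\exp\Big(-\int_{(s,T]}X\,d\mathsf f\Big)=\exp\Big(-xu(s)-\int_s^Tau\,dv\Big). \tag{2.2}
$$
*For parameter paths with values in $\Theta_0$, $p\ge1$ and $s\le t\le T-1$,*
$$
E_{s,x}\sup_{t\le v\le t+1}X_v^p\le C_p(1+x)^p. \tag{2.3}
$$

**Proof.** Existence and uniqueness follow from the Yamada–Watanabe theorem. By Itô's formula,
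$$
\exp\Big(-\int_{(s,t]}X\,d\mathsf f-u(t)X_t-\int_t^Tau\,dv\Big),\qquad s\le t\le T,
$$
is a bounded local martingale, which gives (2.2). For (2.3), compare with the constant parameter $(a_+,b_-)$, for which the moments of $X_t$ are bounded in $t$, and use the Burkholder–Davis–Gundy inequality. □

The functionals $\exp(-\int fX\,ds)$, with $f\ge0$ continuous, determine a finite measure on the space of nonnegative continuous paths. This gives the usual tilting and size-biasing formulae (compare Pitman and Yor, 1982, and Evans, 1993).

**2.2 Corollary.** *Let $0<t\le T$ and $r\ge0$, and let $u_r$ solve (2.1) for $\mathsf f=r\delta_t$. As measures on the path space,*
$$
e^{-rX_t}\cdot P_{a,b}=E_{a,b}(e^{-rX_t})\,P_{a,\,b+u_r}, \tag{2.4}
$$
$$
X_t\cdot P_{a,b}=\int_{[0,t)}P_{a+\mathbf 1_{(s,t]},\,b}\ e^{-\int_s^tb}\,\big(x_0\delta_0(ds)+a(s)\,ds\big). \tag{2.5}
$$

**Proof.** Let $v_r$ solve (2.1) for $f\,ds+r\delta_t$. Then $v_r-u_r$ solves (2.1) for $f\,ds$ with $b+u_r$ in place of $b$. By (2.2), this proves (2.4).

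The derivative of $v_r(s)$ at $r=0$ is $\mathbf 1_{s<t}\exp(-\int_s^t(b+v_0))$. Differentiate (2.2) at $r=0$. Multiplying the right side of (2.2) by $\exp(-\int_s^tv_0)$ amounts to adding $\mathbf 1_{(s,t]}$ to $a$, so we obtain (2.5). □

For $\tilde\theta\in\Theta_0$ and $\varepsilon>0$, the *skeleton* $N$ is the birth and death chain on $\{0,1,\dots\}$ with rates
$$
k\to k+1:\ \ \lambda_k=\varepsilon(\tilde a+k/2),\qquad\quad k\to k-1:\ \ k\mu,\quad \mu=\tilde b+\varepsilon/2 .
$$
Given $X_0$, its initial value is Poisson with mean $\varepsilon X_0$. The pair $(X_0,N)$ is independent of $W$, and $X_0$ may be random.

**2.3 Proposition.** *Let $X$ solve (1.1) with $a(t)=\tilde a+N_t$ and $b=\tilde b+\varepsilon$. Then $X$ is a CIR process with constant parameter $\tilde\theta$. Given $(X_s)_{s\le t}$, the variable $N_t$ is Poisson with mean $\varepsilon X_t$.*

**Proof.** Fix $t$, $y\in[0,1]$ and a continuous $f\ge0$. Let $u'=-f+bu+u^2/2$ with $u(t)=0$.

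Regard $N$ as a population with immigration rate $\varepsilon\tilde a$, whose members split at rate $\varepsilon/2$ and die at rate $\mu$. Let $1-z(s)$ be the expectation of $y^{N_t}\exp(-\int_s^tuN)$ for the family of one individual alive at time $s$. The backward equation is
$$
z'=-u(1-z)+\tilde bz+\varepsilon z^2/2,\qquad z(t)=1-y .
$$
Put $v=u+\varepsilon z$. Apply (2.2) conditionally on $N$, and then the exponential formula to the initial individuals and the immigrants. This gives
$$
E\big[y^{N_t}e^{-\int_0^tfX}\mid X_0\big]=\exp\Big(-X_0v(0)-\tilde a\int_0^tv\Big).
$$
The equations for $u$ and $z$ yield $v'=-f+\tilde bv+v^2/2$ and $v(t)=\varepsilon(1-y)$. By (2.2), the right side is therefore the expectation of $\exp(-\varepsilon(1-y)X_t-\int_0^tfX)$ under the parameter $\tilde\theta$. The case $y=1$ is the first claim, and general $y$ then gives the second. □

## 3 Construction of the moment estimators

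Put $U_i=X_i-X_{i-1}$ and $\Gamma_i=\int_{i-1}^iX_s\,ds$. Define the Hermite polynomials by $e^{sx-s^2\gamma/2}=\sum_kH_k(x,\gamma)s^k/k!$. For a monomial $p(y)=y_1^{k_1}\cdots y_\ell^{k_\ell}$, set
$$
\widehat p_j(b)=\prod_{l=1}^{\ell}H_{k_l}(U_{j+l}+b\Gamma_{j+l},\,\Gamma_{j+l}),\qquad 0\le j\le T-\ell .
$$
Extend this definition linearly to all polynomials $p$.

**3.1 Proposition.** *If $b>0$ is constant and $a\ge0$ is bounded and measurable, then from any starting point*
$$
E\,\widehat p_j(b)=p(\bar a_{j+1},\dots,\bar a_{j+\ell}).
$$

**Proof.** Let $M_t=\int_{i-1}^t\sqrt{X}\,dW$. Then $U_i+b\Gamma_i=\bar a_i+M_i$ and $\Gamma_i=\langle M\rangle_i$. By Itô's formula $H_k(\bar a_i+M_t,\langle M\rangle_t)$ is a local martingale. It is a martingale, because the running maximum of $X$ has all moments. Hence $H_k(U_i+b\Gamma_i,\Gamma_i)$ has conditional expectation $\bar a_i^k$ given the past at time $i-1$. Condition successively on the times $j+\ell-1,\dots,j$. □

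## 4 Construction of the test statistics

The following polynomials will distinguish the skeleton from every path of oscillation at most $\Delta$:
$$
q(y)=\prod_{l=1}^{2m+1}\prod_{k=0}^m(y_l-\tilde a-k),\qquad 
p^*(y)=q(y)^2\Big[\Big(\frac{y_1-y_\ell}{\Delta}\Big)^{2\kappa}-1\Big]. \tag{4.1}
$$
The integer $\kappa$ is supplied by Lemma 8.2 and depends only on $\Theta_0$ and $\Delta$.

Let $\Psi_j$ be the vector of all monomials of degree at most $\deg p^*$ in the variables $(U_{j+l},\Gamma_{j+l})_{1\le l\le\ell}$. It does not involve the unknown parameters. With $n=T-\ell+1$, define
$$
\bar\Psi=\frac1n\sum_{j=0}^{n-1}\Psi_j,\qquad \psi(\tilde\theta)=E^{\rm st}_{\tilde\theta}\Psi_0,\qquad 
S_T=\sqrt T\inf_{\tilde\theta\in\Theta_0}\|\bar\Psi-\psi(\tilde\theta)\|.
$$

For simultaneous changes, take a sequence $(f_k)$ that is dense in the nonnegative continuous functions on $[0,1]$. Define the square-summable sequence
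$$
\Phi_j=\Big(2^{-k}\exp\Big(-\int_0^1f_k(s)X_{j+s}\,ds\Big)\Big)_{k\ge1},
$$
and put
$$
\bar\Phi=\frac1T\sum_{j=0}^{T-1}\Phi_j,\qquad \varphi(\tilde\theta)=E^{\rm st}_{\tilde\theta}\Phi_0,\qquad 
S'_T=\sqrt T\inf_{\tilde\theta\in\Theta_0}\|\bar\Phi-\varphi(\tilde\theta)\|.
$$

**4.1 Theorem.** *There is a constant $C_0$ such that, for every parameter path $\theta$ and every $\tilde\theta\in\Theta_0$,*
$$
T\,E_\theta\|\bar\Psi-E_\theta\bar\Psi\|^2\le C_0,\qquad T\,E_{\tilde\theta}\|\bar\Psi-\psi(\tilde\theta)\|^2\le C_0 .
$$
*The same bounds hold for $\bar\Phi$ and $\varphi$.*

**Proof.** Apply Lemma 8.1 to each coordinate and sum. □

### 4.1 Testing procedures

**Test 1 (changes in $a$):** reject $\mathrm H_0$ when $S_T>\sqrt{C_0/\alpha}$.

**Test 2 (changes in both parameters):** reject $\mathrm H_0$ when $S'_T>\sqrt{C_0/\alpha}$.

By Chebyshev's inequality, both tests have level at most $\alpha$ for every $T$. They serve to establish what is attainable, and we have not optimized their constants.

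## 5 Power of the test against changes in $a$

**5.1 Theorem.** *There is a constant $C$ such that, for all $\alpha\in(0,1)$, Test 1 has power at least $1-\alpha$ at every $\theta\in\mathcal A_T$ with*
$$
V_T(\theta)\ge C(\alpha T)^{-1/(2m+2)} .
$$
*In particular, $\mathcal R_T(\mathcal A_T,r_T)\to0$ whenever $r_TT^{1/(2m+2)}\to\infty$.*

**Proof.** Let $\theta=(a,b)\in\mathcal A_T$ and $\tilde\theta\in\Theta_0$. Put $\delta=\|E_\theta\bar\Psi-\psi(\tilde\theta)\|$, which is bounded by (2.3). We will show that
$$
|b-\tilde b|\le C\delta^{1/(m+1)},\qquad V_T(a)\le C\big(\delta^{1/(m+1)}+T^{-1}\big). \tag{5.1}
$$

Consider the linear functionals
$$
\Lambda(p)=\frac1n\sum_{j=0}^{n-1}p(\bar a_{j+1},\dots,\bar a_{j+\ell}),\qquad \tilde\Lambda(p)=E^{\rm st}_{\tilde\theta}\,\widehat p_0(b).
$$
The second uses the value $b$ of the alternative but the law of the null. If $\deg p\le\deg p^*$, then $\widehat p_j(b)$ is a linear combination of the coordinates of $\Psi_j$. For the three polynomials below, its coefficients are bounded uniformly in $b$ and $\tilde a$. Proposition 3.1 therefore gives
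$$
|\Lambda(p)-\tilde\Lambda(p)|\le C\delta,\qquad p\in\{y_1,\ y_1^2,\ p^*\}. \tag{5.2}
$$

Under the stationary law, $U_1$ and $\Gamma_1$ are uncorrelated, because the covariance function is even. Also $U_1+\tilde b\Gamma_1=\tilde a+\int_0^1\sqrt X\,dW$ has variance $E\Gamma_1$. Hence
$$
\tilde\Lambda(y_1^2)-\tilde\Lambda(y_1)^2=\operatorname{Var}(U_1+b\Gamma_1)-E\Gamma_1=(b^2-\tilde b^2)\operatorname{Var}\Gamma_1,
$$
where $c\le\operatorname{Var}\Gamma_1\le C$. On the other hand, $\Lambda(y_1^2)-\Lambda(y_1)^2$ is nonnegative and differs from $V_T(a)$ by at most $C/T$. With $\varepsilon=b-\tilde b$, (5.2) yields
$$
\varepsilon\ge-C\delta,\qquad V_T(a)\le C(|\varepsilon|+\delta+T^{-1}). \tag{5.3}
$$
This proves (5.1) if $\varepsilon\le0$.

Let $\varepsilon>0$. Realize the stationary null process as in Proposition 2.3, and apply Proposition 3.1 conditionally on $(X_0,N)$. By Lemma 8.2,
$$
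\tilde\Lambda(p^*)=E\,p^*(\tilde a+\bar N_1,\dots,\tilde a+\bar N_\ell)\ge\varepsilon^{m+1}.
$$
But $\Lambda(p^*)\le0$, since $|\bar a_{j+1}-\bar a_{j+\ell}|\le\Delta$ for all $j$. So (5.2) gives $\varepsilon^{m+1}\le C\delta$, and (5.1) follows from (5.3).

By Theorem 4.1, $\|\bar\Psi-E_\theta\bar\Psi\|\le\sqrt{C_0/(\alpha T)}$ with probability at least $1-\alpha$. If the test accepts at some point of this event, then $\delta\le3\sqrt{C_0/(\alpha T)}$ for some $\tilde\theta$. By (5.1), this contradicts the assumed bound on $V_T(\theta)$ when its constant is large enough. The last statement follows by letting $\alpha\to0$ slowly. □

**5.2 Remark.** If $b$ is known, Proposition 3.1 and Lemma 8.1 provide an estimator of $V_T(a)$ with error $O_P(T^{-1/2})$, whatever $\Delta$ is. The slower rates are caused entirely by the one unknown number $b$.

## 6 Optimality of the rate

**6.1 Theorem.** *Assume that $a_+>1/2$, which is automatic if $m\ge1$. If $r_T>0$ and $r_TT^{1/(2m+2)}\to0$, then $\mathcal R_T(\mathcal A_T,r_T)\to1$.*

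**Proof.** *The case $m\ge1$.* Take $\tilde\theta=(a_-,b_-)$. Let $N^*$ be the skeleton with the transition $m\to m+1$ suppressed and with its initial value conditioned to be at most $m$. For small $\varepsilon$, the law of $(\tilde a+N^*,\tilde b+\varepsilon)$ is a prior on $\mathcal A_T$. Let $Q_\varepsilon$ be the resulting mixture. Lemma 8.4 shows that
$$
\|Q_\varepsilon-P_{\tilde\theta}\|_{\rm TV}\le C\sqrt T\,\varepsilon^{m+1}. \tag{6.1}
$$

Divide time into groups of four unit intervals. Given the past, with probability at least $c\varepsilon$, the chain equals $0$ throughout the second interval of a group and $1$ throughout the fourth. The number of such groups thus dominates a binomial variable with parameters $\lfloor T/4\rfloor$ and $c\varepsilon$. By (1.3), if $T\varepsilon\to\infty$, then $V_T(a)\ge c'\varepsilon$ with probability tending to one.

Choose $\varepsilon=\max(r_T/c',T^{-1/2})$. Then the right side of (6.1) tends to zero, and (1.2) applies.

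*The case $m=0$.* Fix $b$ and $\tilde a\in(\max(a_-,1/2),a_+)$, and put $\eta=\sqrt{2r_T}$. Let $a=\tilde a$ on $[0,1]$ and $a=\tilde a\pm\eta$ on $(i,i+1]$, $1\le i<T$, with independent fair signs. For large $T$ this is a prior on $\mathcal A_T$, and $V_T(a)\ge r_T$ with probability tending to one.

Since $a>1/2$, the paths stay positive under all these laws, and Girsanov's theorem applies. Work under $P_{\tilde a,b}$ and put
$$
\xi_i(t)=\int_i^t\frac{dW_s}{\sqrt{X_s}},\qquad A_i=\int_i^{i+1}\frac{ds}{X_s}.
$$
The density of the mixture is $\prod_i\cosh(\eta\xi_i(i+1))e^{-\eta^2A_i/2}$. It is the stochastic exponential of $\sum_i\int\eta\tanh(\eta\xi_i)\,d\xi_i$. By the Cauchy–Schwarz and Burkholder–Davis–Gundy inequalities, the expected quadratic variation of this martingale is at most
$$
\eta^4\sum_iE\Big[A_i\sup_{[i,i+1]}\xi_i^2\Big]\le C\eta^4\sum_iEA_i^2 .
$$

Formula (2.2) gives $Ee^{-sX_t}\le(1+cs)^{-2\tilde a}$ for $t\ge1$. Integrating in $s$, we get $\sup_{t\ge1}EX_t^{-1}<\infty$. Hence $E\xi_i(i+1)^2$ and $E\log^2X_i$ are bounded. By Itô's formula,
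$$
(\tilde a-\tfrac12)A_i=\log X_{i+1}-\log X_i+b-\xi_i(i+1),
$$
so $EA_i^2$ is bounded too. As $T\eta^4\to0$, the density tends to $1$ in probability, and hence in $L^1$. We conclude by (1.2). □

The same exponent is the price of making inference on $b$ robust against changes in $a$.

**6.2 Corollary.** *Let $m\ge1$ and $0<\alpha<1/2$. There are confidence intervals for $b$, with coverage at least $1-\alpha$ on all of $\mathcal A_T$, whose length is $O_P(T^{-1/(2m+2)})$ under $\mathrm H_0$. No intervals with this coverage have length $o_P(T^{-1/(2m+2)})$ under $P_{a_-,b_-}$.*

**Proof.** Take the convex hull of the values $b$ for which some $\theta=(a,b)\in\mathcal A_T$ satisfies $\|\bar\Psi-E_\theta\bar\Psi\|<\sqrt{C_0/(\alpha T)}$. Theorem 4.1 and (5.1) give the first claim.

For the second, put $\varepsilon=\eta T^{-1/(2m+2)}$. By (6.1), a valid interval contains both $b_-$ and $b_-+\varepsilon$ with $P_{a_-,b_-}$-probability at least $1-2\alpha-C\eta^{m+1}$. This is positive for small fixed $\eta$. □

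## 7 Detecting simultaneous changes in $a$ and $b$

**7.1 Theorem.** *If $\Delta<1$, then $\mathcal R_T(\mathcal B_T,r)\to0$ for every $r>0$. This is achieved by Test 2 with $\alpha=T^{-1/2}$.*

**Proof.** By Theorem 4.1, it suffices to show that $\|E_\theta\bar\Phi-\varphi(\tilde\theta)\|$ is bounded away from zero for large $T$, uniformly in $\tilde\theta\in\Theta_0$ and in $\theta\in\mathcal B_T$ with $V_T(\theta)\ge r$.

Suppose that it tends to zero along a sequence $(\theta_T,\tilde\theta_T)$, where $\theta_T=(a_T,b_T)$. We may assume that $\tilde\theta_T\to\tilde\theta$ and $\inf a_T\to a_*$.

Let $\mathcal K$ be the set of measurable maps $[0,1]\to\Theta_0$ with the weak topology of $L^2$. It is compact and metrizable. Let $I$ be uniform on $\{0,\dots,T-1\}$ and independent of $X$. Let $\Pi_T$ be the law of $(X_I,\theta_T(I+\cdot))$ on $[0,\infty)\times\mathcal K$. These laws are tight by (2.3), so we may assume that they converge to some $\Pi$.

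Pointwise bounds define weakly closed sets, and integrals are weakly continuous. Hence $\Pi$-almost surely $a_*\le a\le a_*+\Delta$ almost everywhere, and
$$
\operatorname{Var}_\Pi\Big(\int_0^1a\Big)+\operatorname{Var}_\Pi\Big(\int_0^1b\Big)\ge r. \tag{7.1}
$$

For $\mathsf f=f_k\,ds$ on $(0,1]$, the right side of (2.2) is bounded and continuous on $[0,\infty)\times\mathcal K$. Indeed, the solutions of (2.1) are uniformly bounded and uniformly Lipschitz. If their coefficients converge weakly, every uniform limit point solves the limiting equation, whose solution is unique. The function $\varphi$ is also continuous, by (2.2).

Letting $T\to\infty$, we see that the $\Pi$-mixture of the laws of (1.1) has the same Laplace functionals as the stationary CIR process with parameter $\tilde\theta$ on $[0,1]$. By Lemma 8.5, $\theta=\tilde\theta$ almost everywhere, $\Pi$-almost surely. This contradicts (7.1). □

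This argument gives no rate, and we leave the optimal rate over $\mathcal B_T$ for $\Delta<1$ open. At $\Delta=1$ consistency itself breaks down.

**7.2 Theorem.** *Let $\Delta\ge1$, and let $\tilde\theta\in\Theta_0$ satisfy $\tilde a+1\le a_+$ and $\tilde b<b_+$. There are $r>0$ and priors $\Pi_T$ on $\mathcal B_T$, under which $a$ takes only the values $\tilde a$ and $\tilde a+1$, such that*
$$
\int P_\theta\,\Pi_T(d\theta)=P_{\tilde\theta}\quad\text{for every }T,\qquad \Pi_T\big(V_T(a)\ge r\big)\to1 .
$$
*Consequently $\mathcal R_T(\mathcal B_T,r)\to1$.*

**Proof.** Put $\varepsilon=(b_+-\tilde b)(1-e^{-\tilde b})$. We use the identity
$$
1=e^{-\varepsilon X_t}+\int_0^\varepsilon X_te^{-vX_t}\,dv .
$$
It describes the first point of a Poisson process of intensity $X_t$, in analogy with the lowest level in the construction of Kurtz and Rodrigues (2011). Multiply it by $P_{a,b}$ and apply (2.4) and then (2.5). With $L(v)=E_{a,b}e^{-vX_t}$, we get
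$$
P_{a,b}=L(\varepsilon)P_{a,\,b+u_\varepsilon}+\int_0^\varepsilon L(v)\int_{[0,t)}P_{a+\mathbf 1_{(s,t]},\,b+u_v}\ \nu_v(ds)\,dv, \tag{7.2}
$$
where
$$
\nu_v(ds)=e^{-\int_s^t(b+u_v)}\big(x_0\delta_0(ds)+a(s)\,ds\big).
$$
The weights in (7.2) have total mass one. They define a random replacement of $(a,b)$ that preserves the law of $X$ on average.

Start with $\theta=\tilde\theta$ and $t=T$, and perform this replacement repeatedly. If the first term is selected, continue at time $t-1$. Otherwise continue at time $\lfloor s\rfloor$. Stop on reaching $0$, which takes at most $T$ steps. Let $\Pi_T$ be the law of the final path. By (7.2), its mixture is exactly $P_{\tilde\theta}$.

The intervals $(s,t]$ produced in this way are disjoint, so $a\in\{\tilde a,\tilde a+1\}$. At every stage $b\ge\tilde b$, and therefore
$$
0\le u_v(s)\le\varepsilon e^{-\tilde b(t-s)}\mathbf 1_{s<t}.
$$
Each integer $t$ is used at most once. Hence $b\le\tilde b+\varepsilon\sum_{k\ge0}e^{-\tilde bk}=b_+$ at every stage, and the final path lies in $\mathcal B_T$.

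It remains to bound $V_T(a)$. Consider a step at time $t$ and condition on the earlier steps. The current $a$ equals $\tilde a$ on $[0,t]$. By Jensen's inequality and (2.3), $c\le L(v)\le1$. Moreover,
$$
\nu_v([0,t-k])\le Ce^{-\tilde bk},\qquad \nu_v((t-2,t-1))\ge\tilde ae^{-2b_+}\quad\text{if }t\ge2 .
$$

By the first bound, the decrements of $t$ have bounded conditional second moments. Chebyshev's inequality for martingales then gives $c_1>0$ such that, with probability tending to one, there are at least $\lfloor c_1T\rfloor$ steps with $t\ge2$.

At each of these steps, each of the following outcomes has conditional probability at least some $c_2>0$:

* The first term is selected. The final $a$ then equals $\tilde a$ on $(t-1,t]$.
* The second term is selected with $s\in(t-2,t-1)$. The final $a$ then equals $\tilde a+1$ on $(t-1,t]$.

By Chebyshev's inequality again, each outcome occurs at least $c_1c_2T/2$ times with probability tending to one. Now (1.3) gives the claim with $r=c_1c_2/4$. The statement on the risk follows from (1.2). □

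**7.3 Remark.** The point $\tilde\theta=(a_-,b_-)$ always qualifies, and $b_+-b_-$ may be arbitrarily small. Thus, for $\Delta\ge1$, any fixed tolerance for changes in $b$ destroys the uniform consistency obtained in Theorem 5.1.

## 8 Details of the proofs

**8.1 Lemma.** *Let $F$ be a measurable functional of a path on $[0,l]$, where $l\le\ell$ is an integer, and assume $|F(\omega)|\le(1+\sup|\omega|)^R$. Put $F_j=F(X_{j+\cdot})$. For every parameter path $\theta$ and every $\tilde\theta\in\Theta_0$,*
$$
|\operatorname{Cov}_\theta(F_i,F_j)|\le C_Re^{-b_-|i-j|/2},\qquad |E_{\tilde\theta}F_j-E^{\rm st}_{\tilde\theta}F_0|\le C_Re^{-b_-j/2}.
$$

**Proof.** By (2.2), the process started from $x$ at time $s$ has the law of $X^0+Y$. Here $X^0$ starts from $0$, and $Y$ is an independent solution with $a=0$ started from $x$. The process $Y$ is absorbed at zero.

For $\mathsf f=r\delta_j$ we have $(1/u)'=-b/u-1/2$ on $[s,j)$. Hence $u(s)\le2b_-/(e^{b_-(j-s)}-1)$ for all $r$. Letting $r\to\infty$ in (2.2), we get $P(Y_j>0)\le Cxe^{-b_-(j-s)}$ for $j\ge s+1$. The Cauchy–Schwarz inequality and (2.3) now give
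$$
|E_{s,x}F_j-E_{s,0}F_j|\le C_R(1+x)^{R+1}e^{-b_-(j-s)/2}.
$$

For $j>i+l$, the covariance bound follows by conditioning at time $s=i+l$. For $i\le j\le i+l$ it follows from (2.3). For the second claim, take $s=0$ and integrate over the two initial laws. □

**8.2 Lemma.** *There is an integer $\kappa\ge1$ with the following property. For all $\tilde\theta\in\Theta_0$ and $0<\varepsilon\le b_+-b_-$, the skeleton with stationary $X_0$ satisfies*
$$
E\,p^*(\tilde a+\bar N_1,\dots,\tilde a+\bar N_\ell)\ge\varepsilon^{m+1}.
$$

**Proof.** Write $y_l=\tilde a+\bar N_l$. Let $J_t$ be $N_0$ plus the number of upward jumps up to time $t$, and put $J=J_\ell$.

If $J\le m$, then on $[0,\ell]$ the chain stays in $\{0,\dots,m\}$ and jumps at most $2m$ times. It is therefore constant on one of the first $2m+1$ unit intervals, so $q(y)=0$. If $J\ge m+1$, then $q(y)^2\le J^R$ with $R=2\deg q$.

The process $J_t$ jumps at rate $\lambda_{N_t}\le\lambda_{J_t}$. So its factorial moments $h_k(t)=E(J_t)_k$ satisfy $h_k(0)=\varepsilon^kEX_0^k$ and
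$$
h_k'\le\varepsilon k\Big(\tfrac12h_k+\big(\tilde a+\tfrac{k-1}2\big)h_{k-1}\Big).
$$
Induction and Gronwall's inequality give $h_k(\ell)\le C_k\varepsilon^k$. Since $J^R\mathbf 1_{J\ge m+1}\le C\big((J)_{m+1}+(J)_{m+1+R}\big)$, we obtain
$$
E\,q(y)^2\le C\varepsilon^{m+1}.
$$

Now consider the event that $N=m+1$ on $[0,2m+1]$ and $N=0$ on $[\ell-1,\ell]$. We have $P(N_0=m+1)\ge c\varepsilon^{m+1}$. In the states $0,\dots,m+1$ all rates are bounded above, and $\mu\ge b_-$. Hence the event has probability at least $c\varepsilon^{m+1}$. On it, $q(y)\ge1$ and $y_1-y_\ell=m+1$. Therefore
$$
E\,p^*(y)\ge\Big[c\Big(\frac{m+1}\Delta\Big)^{2\kappa}-C\Big]\varepsilon^{m+1},
$$
with $c$ and $C$ independent of $\kappa$. As $\Delta<m+1$, the bracket is at least $1$ for large $\kappa$. □

In the next two lemmata $X$ has the law $P_{\tilde\theta}$, and
$$
M_t=X_t-x_0-\int_0^t(\tilde a-\tilde bX_s)\,ds .
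$$

**8.3 Lemma.** *Almost surely, $\int_\gamma^tX_s^{-1}ds=\infty$ for all $\gamma<t\le T$ with $X_\gamma=0$.*

**Proof.** Write $M$ as a Wiener process run with the clock $\int X\,ds$. Let $x=\max(h,\sup_{[\gamma,\gamma+h]}X)$. On $[\gamma,\gamma+h]$ the clock advances by at most $xh$, and $xh\ge h^2$. Lévy's modulus of continuity gives, for small $h$,
$$
x\le(1+\tilde a)h+K\sqrt{xh\log(1/h)},
$$
with a finite random $K$. Hence $X_{\gamma+h}=O(h\log(1/h))$, and the integral diverges. □

The skeleton exceeds $m$ about $T\varepsilon^{m+1}$ times, so a coupling bounds the distance in (6.1) only by that quantity. The next lemma replaces $T$ by $\sqrt T$.

**8.4 Lemma.** *For $m\ge1$, inequality (6.1) holds for all $T$ and all sufficiently small $\varepsilon$.*

**Proof.** Work with the pair $(N,X)$ of Proposition 2.3, where $X_0=x_0$. The law of $N^*$ up to time $t$ has the density
$$
D_t=\frac{\mathbf 1\{\max_{s\le t}N_s\le m\}}{P(N_0\le m)}\exp\Big(\lambda_m\int_0^t\mathbf 1\{N_s=m\}\,ds\Big)
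$$
with respect to that of $N$. This density is bounded for fixed $T$. Let $(\mathcal F_t^X)$ be the augmented filtration of $X$, and put
$$
\rho_k(t)=E\big[D_t\mathbf 1\{N_t=k\}\mid\mathcal F^X_t\big],\qquad \pi_k(t)=e^{-\varepsilon X_t}\frac{(\varepsilon X_t)^k}{k!},\qquad Z=\sum_{k=0}^m\rho_k .
$$
Then $Z$ is a martingale, $Z_0=1$ and $Z_T=dQ_\varepsilon/dP_{\tilde\theta}$.

*Step 1: the filtering equation.* Let $\mathsf G$ and $\mathsf G^*$ be the forward operators of $N$ and $N^*$. Thus
$$
(\mathsf G^*\rho)_k=\lambda_{k-1}\rho_{k-1}+(k+1)\mu\rho_{k+1}-(\lambda_k\mathbf 1_{k<m}+k\mu)\rho_k,\qquad \rho_{-1}=\rho_{m+1}=0 .
$$
The zero set of $X$ has Lebesgue measure zero. By pathwise uniqueness, $(\mathcal F^X_t)$ is generated by the Wiener process $\int X^{-1/2}dM$. Project the semimartingale decomposition of $D_t\mathbf 1\{N_t=k\}$ onto this filtration and use martingale representation. This gives
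$$
d\rho_k=(\mathsf G^*\rho)_k\,dt+\eta_k\,dM
$$
for some process $\eta_k$.

Projecting $X_tD_t\mathbf 1\{N_t=k\}$ in the same way shows that $X\rho_k$ has drift
$$
X(\mathsf G^*\rho)_k+\rho_k\big(\tilde a+k-(\tilde b+\varepsilon)X\big).
$$
By Itô's formula, this drift also equals $X(\mathsf G^*\rho)_k+\rho_k(\tilde a-\tilde bX)+\eta_kX$. Hence
$$
d\rho_k=(\mathsf G^*\rho)_k\,dt+\rho_k\Big(\frac kX-\varepsilon\Big)dM. \tag{8.1}
$$
By Proposition 2.3, the same argument with $D\equiv1$ shows that $\pi$ satisfies (8.1) with $\mathsf G$ in place of $\mathsf G^*$.

*Step 2: reduction to ordinary differential equations.* Where $X>0$, put $g_k=\rho_k/\pi_k$, so that $g_{m+1}=0$. Since $\rho_k\le\|D_T\|_\infty\pi_k$, these functions are bounded. In Itô's formula for the quotient, the martingale terms and the second-order terms cancel.

Let $c_k=k(\tilde a+(k-1)/2)$. We have $\lambda_{k-1}\pi_{k-1}/\pi_k=c_k/X$ and $(k+1)\pi_{k+1}/\pi_k=\varepsilon X$. So, on every interval on which $X>0$,
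$$
g_k'=\frac{c_k}X(g_{k-1}-g_k)+\mu\varepsilon X(g_{k+1}-g_k)+\lambda_m\mathbf 1_{k=m}\,g_m,\qquad 0\le k\le m .
$$

Put $d_k=g_k-g_{k-1}$ for $1\le k\le m+1$, and $d_0=0$. For $1\le k\le m$ we have $d_k(0)=0$ and
$$
d_k'=-\Big(\frac{c_k}X+\mu\varepsilon X\Big)d_k+\frac{c_{k-1}}Xd_{k-1}+\big(\mu\varepsilon X-\lambda_m\mathbf 1_{k=m}\big)d_{k+1}. \tag{8.2}
$$
Summing (8.1) and using $k\pi_k/X=\varepsilon\pi_{k-1}$, we also get
$$
dZ=\varepsilon\sum_{k=0}^m\pi_kd_{k+1}\,dM. \tag{8.3}
$$

*Step 3: a uniform bound.* Let $L=\varepsilon^{-1/(2m+2)}$, which exceeds $x_0$ for small $\varepsilon$. Let $\zeta$ be the minimum of $T$ and the first time at which $Z\ge2$ or $X\ge L$. Put
$$
d_k^*=\sup\{|d_k(t)|:t\le\zeta,\ X_t>0\}<\infty,\qquad \Xi(s,t)=\exp\Big(-\tilde a\int_s^t\frac{dv}{X_v}\Big).
$$

Take $t\le\zeta$ with $X_t>0$. Let $\gamma$ be the last zero of $X$ before $t$, or $0$ if there is none. Solve (8.2) on $(\gamma,t]$ by variation of constants. The boundary term vanishes, either because $d_k(0)=0$, or by Lemma 8.3 and the boundedness of $d_k$. Since $c_k\ge\max(\tilde a,c_{k-1})$, we obtain
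$$
|d_k(t)|\le d_{k-1}^*+C\varepsilon\int_\gamma^t\Xi(s,t)(1+X_s)|d_{k+1}(s)|\,ds,\qquad1\le k\le m. \tag{8.4}
$$

Here $\Xi(s,t)\le e^{-\tilde a(t-s)/L}$. So $d_k^*\le d_{k-1}^*+\delta d_{k+1}^*$, where $\delta=C\varepsilon L^2$. As $m\ge1$, we have $\delta\le1/8$ for small $\varepsilon$. Induction from $d_0^*=0$ then gives $d_k^*\le2\delta d_{k+1}^*$.

Up to time $\zeta$ we have $g_0\le Ze^{\varepsilon X}\le6$. Since $d_{m+1}=-g_m$,
$$
d^*_{m+1}\le6+\sum_{k=1}^md_k^*\le6+\tfrac13d^*_{m+1}.
$$
Thus $d^*_{m+1}\le9$. Using $L^{2m}\le1/\varepsilon$, we conclude that
$$
d_{k-1}^*\le9(2\delta)^{m+2-k}\le C\varepsilon^{m+1-k},\qquad2\le k\le m. \tag{8.5}
$$

*Step 4: removing the powers of $L$.* Define $Y_{m+1}=9$ and
$$
Y_k(t)=C+C\int_0^t\Xi(s,t)(1+X_s)Y_{k+1}(s)\,ds,\qquad k=m,\dots,1 .
$$
By (8.4), (8.5) and downward induction,
$$
|d_k(t)|\le\varepsilon^{m+1-k}Y_k(t)\qquad\text{for }t\le\zeta\text{ with }X_t>0 .
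$$

Let $\bar X$ be the average of $X$ over $[s,t]$. Jensen's inequality gives $\int_s^tX^{-1}\ge(t-s)/\bar X$, so $\Xi(s,t)\le C\bar X^2(t-s)^{-2}$. Hence, by (2.3),
$$
\|\Xi(s,t)\|_{L^p}\le C_p\min\big(1,(t-s)^{-2}\big).
$$
The Minkowski and Hölder inequalities now show inductively that $\sup_t\|Y_k(t)\|_{L^p}\le C_p$ for all $k$ and $p$.

Since $\pi_k\le(\varepsilon X)^k$ and $d\langle M\rangle=X\,dt$, (8.3) gives
$$
E(Z_\zeta-1)^2\le CT\varepsilon^{2m+2}.
$$
By (2.3) with $p=(2m+2)^2$, we also have $P(\sup_{[0,T]}X\ge L)\le CT\varepsilon^{2m+2}$. Consequently $P(\zeta<T)\le CT\varepsilon^{2m+2}$. We may assume $T\varepsilon^{2m+2}\le1$, as (6.1) is trivial otherwise. Then
$$
\|Q_\varepsilon-P_{\tilde\theta}\|_{\rm TV}=E(1-Z_T)^+\le E|Z_\zeta-1|+P(\zeta<T)\le C\sqrt T\,\varepsilon^{m+1}.\qquad\square
$$

The last lemma shows that the unit jumps in Theorem 7.2 cannot be replaced by smaller fluctuations.

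**8.5 Lemma.** *Let $X$ solve (1.1) on $[0,1]$ with a random initial value and a random $\Theta_0$-valued parameter path $\theta=(a,b)$, the pair being independent of $W$. Assume that $a_*\le a\le a_*+\Delta$ for constants $a_*$ and $\Delta<1$. If $X$ has the law of a CIR process with parameter $\tilde\theta\in\Theta_0$, then almost surely $\theta=\tilde\theta$ almost everywhere.*

**Proof.** Put $A=a-\tilde a$ and $B=b-\tilde b$, and take jointly measurable versions. By Fubini's theorem, almost every $t\in(0,1)$ is almost surely a Lebesgue point of $\theta$. Fix such a $t$, and fix $y\in(0,1)$. For small $h>0$ put
$$
\phi=\frac{\log(1/y)}h,\qquad \mathsf f=\phi\,\delta_{t+h}+\big(\tilde b\phi+\tfrac12\phi^2\big)\mathbf 1_{(t,t+h)}\,ds,
$$
$$
\mathcal E=\exp\Big(\phi X_t+\tilde a\phi h-\int X\,d\mathsf f\Big).
$$
For the parameter $\tilde\theta$, the solution of (2.1) equals $\phi$ on $[t,t+h)$. The assumption on the law of $X$ thus gives $E[\mathcal E\mid X_t]=1$.

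For the parameter $\theta$, write the solution as $\phi+w$. Then
$$
E[\mathcal E\mid\theta,X_t]=\exp\Big(-w(t)X_t-\phi\int_t^{t+h}A-\int_t^{t+h}aw\Big).
$$
The function $w$ satisfies $w'=\phi B+(b+\phi+w/2)w$ and tends to zero at $t+h$. Hence
$$
w(s)=-\phi\int_s^{t+h}B(v)\exp\Big(-\int_s^v(b+\phi+w/2)\Big)dv .
$$
Since $w\ge-\phi$, this formula gives $|w|\le2\|B\|_\infty$. It follows that, as $h\to0$,
$$
w(t)=-\phi\int_t^{t+h}B(v)e^{-\phi(v-t)}dv+O(h)\longrightarrow-(1-y)B(t).
$$
Also $\phi\int_t^{t+h}A\to A(t)\log(1/y)$ and $\int_t^{t+h}aw\to0$.

Let $P_K$ and $E_K$ refer to conditioning on $\{X_t\le K\}$. Write $A$ for $A(t)$ and put $z=B(t)X_t$, which is bounded under $P_K$. Dominated convergence yields
$$
E_K\big[y^{A}e^{(1-y)z}\big]=1,\qquad0<y<1. \tag{8.6}
$$

Letting $y\downarrow0$ shows first that $P_K(A<0)=0$, and then that $E_K[e^z;A=0]=1$. In particular $P_K(A=0)>0$. So $\tilde a\ge a_*$, and therefore $A\le\Delta$. Now (8.6) gives
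$$
c_K\,y^\Delta P_K(A>0)\le E_K\big[y^Ae^{(1-y)z};A>0\big]=E_K\big[e^z-e^{(1-y)z};A=0\big]=O(y),
$$
with $c_K>0$. Since $\Delta<1$, this forces $P_K(A>0)=0$.

Thus $E_Ke^{(1-y)z}=1$ for all $y\in(0,1)$, and differentiating twice gives $z=0$. Finally, $X_t>0$ almost surely and $K$ is arbitrary, so $A(t)=B(t)=0$ almost surely. □
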